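\documentclass[a4paper,11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wO}{\widetilde{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
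\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Err}{Err}

\title{Classification Thresholds for Laplacian Semi-Supervised Learning\\ in the Ill-Posed Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a random geometric graph in $\R^d$ with $n$ vertices and length scale $\eps$, Laplacian learning with $m$ labels degenerates to a constant when $m\ll n\eps^2$. A classifier uses only the sign of the solution, and we determine how many labels the sign needs. For balanced classes and independently selected labels the threshold is $m\asymp(n\eps^2)^{2/3}$. Below it, almost all points are put in one class. Above it, the classifier converges to the sign of the solution of a Poisson equation. At the threshold, the decision boundary is a level set of that solution at a Gaussian height. For uniform data with equally many labels in each class, the threshold drops to $(n\eps^{4-d})^{1/3}+n^{1/2}\eps^2$. We also show that centering at the degree-weighted average of the labels generally requires $\eps^{2-d}$ labels when $d\geq3$, whereas centering at the mean of the solution requires only $m\to\infty$. All results hold down to the connectivity scale $n\eps^d\gg\log n$. They follow from a two-term expansion of the solution and central limit theorems for its constant term.
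\end{abstract}

\section{Introduction}\label{sec:intro}

In semi-supervised classification one has a large data set $\Omega_n=\{x_1,\dots,x_n\}\subset\R^d$, and knows the class $g(x)\in\{-1,1\}$ only on a small subset $\Gamma_n$. Graph-based methods join nearby points by edges with weights $W_{xy}$ and let the labels spread along the edges. Laplacian learning \cite{ZGL} does this by solving
\begin{equation}\label{eq:bvp}
\left\{\begin{aligned}
\sum_{y\in\Omega_n}W_{xy}(u_n(x)-u_n(y))&=0,&&\text{if }x\in\Omega_n\setminus\Gamma_n,\\
u_n(x)&=g(x),&&\text{if }x\in\Gamma_n,
\end{aligned}\right.
\end{equation}
and assigning $x$ to the class $\sign u_n(x)$.

With few labels, $u_n$ is almost constant away from $\Gamma_n$ \cite{NSZ,ElA,ST}. Calder, Slep\v{c}ev and Thorpe \cite{CST} located this transition on random geometric graphs with length scale $\eps$. In terms of the number of labels $m$, the solution degenerates when $m\ll n\eps^2$, which is called the ill-posed regime. When $m\gg n\eps^2$ and $\eps$ is not too small, it converges to the solution of a Dirichlet problem.

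These results concern the function $u_n$. The MNIST experiment in the same paper measures classification error, which falls from over $80\%$ to about $10\%$ between $1$ and $16$ labels per class, and only slowly afterwards. It is not clear that the two transitions should coincide. If the classes are balanced then the limiting constant is $0$, and $u_n\to0$ says nothing about $\sign u_n$. So we ask: \emph{at what number of labels does the classifier degenerate?}

The closest earlier work is \cite{CCTS}. There it is argued heuristically that $u_n$ is the degree-weighted average $\bar y_n$ of the labels plus the solution of a graph Poisson equation, and it is observed that subtracting $\bar y_n$ greatly improves accuracy. This led to a different algorithm, Poisson learning, whose continuum limit is established in \cite{BCMHY}. Recentering goes back to the class mass normalization of \cite{ZGL}. Its benefits have been proved for high-dimensional Gaussian mixtures with a positive fraction of labels \cite{MC} and for a deterministic block model \cite{BdL}. Nguyen \cite{Ng} remarks that the varying density at the labeled points makes \eqref{eq:bvp} unstable even when the classes have equally many labels. To our knowledge, no earlier work gives a threshold for the classifier inside the ill-posed regime, or the fluctuations of the constant.

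We show that for $1\ll m\ll n\eps^2$,
\begin{equation}\label{eq:informal}
u_n\approx b_n+s_nZ+\frac{m}{n\eps^2}\,w,
\end{equation}
where $b_n$ is a deterministic measure of class imbalance, $Z$ is a standard Gaussian that does not depend on $x$, and $w$ solves a continuum Poisson equation. The classifier is informative when the last term dominates. If labels are selected independently then $s_n\asymp m^{-1/2}$, so for balanced classes this happens at $m\asymp(n\eps^2)^{2/3}$. Table \ref{tab} lists the thresholds that we obtain. For example, when $d=2$ and $\eps=n^{-1/4}$, well-posedness requires $n^{1/2}$ labels, but a balanced classifier requires $n^{1/3}$. On uniform data with equally many labels in each class, it requires $n^{1/6}$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Classifier&Data and labels&Threshold for $m$\\
\midrule
$\sign u_n$&independent labels, imbalance $b_n$&$|b_n|n\eps^2+(n\eps^2)^{2/3}$\\
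$\sign u_n$&uniform data, $m/2$ labels per class&$(n\eps^{4-d})^{1/3}+n^{1/2}\eps^2$\\
$\sign(u_n-\bar y_n)$&$d\geq3$, classes of different mean density&$\eps^{2-d}$\\
$\sign(u_n-\text{mean of }u_n)$&any of the above&$m\to\infty$ suffices\\
\bottomrule
\end{tabular}
\caption{The number of labels at which the classifier stops being trivial.}\label{tab}
\end{table}

Our proofs write $u_n$ as the potential of point charges at the labels. This device is familiar from the study of domains with many small holes, where Gaussian fluctuations were found in \cite{FOT}. The main difficulty is that the constant must be known to within $o(m/(n\eps^2))$, and $\bar y_n$ is not this accurate. The correct weights are the reciprocals of mean hitting times. They are proportional to the degrees at leading order \cite{vLRH}, but near the connectivity scale the relative error is only logarithmically small. We therefore compare hitting times with local capacities, using heat kernel bounds in the manner of Nash \cite{Nash} and Carne \cite{Carne}, and prove that sums of these capacities concentrate.

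Section \ref{sec:main} contains the assumptions and results, and Section \ref{sec:est} the estimates on random graphs. The expansion is proved in Section \ref{sec:exp}, its constant term is analyzed in Section \ref{sec:const}, and the thresholds are derived in Section \ref{sec:class}. Section \ref{sec:conc} lists open questions. The published results that we use are stated in Appendix \ref{sec:app}.

\section{Setting and Main Results}\label{sec:main}

The graph is that of \cite{CST}, and the label function takes two values.
\begin{enumerate}
\item[\bf(A1)] The set $\Omega\subset\R^d$, $d\geq2$, is a bounded connected open set with $C^3$ boundary. The points $x_1,x_2,\dots$ are independent with law $\mu=\rho\dd x$, where $\rho\in C^2(\overline\Omega)$ is strictly positive.
\item[\bf(A2)] The function $g:\Omega\to\{-1,1\}$ is Borel, $\wO\subset\subset\Omega$ is open, and the sets $\wO_\pm=\wO\cap\{g=\pm1\}$ have masses $\mu_\pm=\mu(\wO_\pm)>0$.
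\item[\bf(A3)] The weights are $W_{xy}=\eta(|x-y|/\eps)$, where $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, continuous at $0$, at least $1$ on $[0,1]$, and zero on $[2,\infty)$.
\end{enumerate}
We write $\mu_n$ for the empirical measure of $\Omega_n$, and set $C_\eta=\int_{\R^d}\eta(|z|)\dd z$ and $\sigma_\eta=\int_{\R^d}\eta(|z|)z_1^2\dd z$.

The labeled set is chosen in one of two ways. The first is Model 1 of \cite{CST}. The second is the stratified sampling used in their MNIST experiment.
\begin{description}
\item[Model 1.] The points of $\Omega_n\cap\wO$ are labeled independently with probability $\beta$. We set $m=n\beta\mu(\wO)$ and $\nu=\rho\one_{\wO}/\mu(\wO)$.
\item[Model S.] From each of $\Omega_n\cap\wO_+$ and $\Omega_n\cap\wO_-$, independently, a uniformly random subset of size $m/2$ is labeled. We set $\nu=\frac{\rho}{2\mu_+}\one_{\wO_+}+\frac{\rho}{2\mu_-}\one_{\wO_-}$.
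\end{description}
In both models $m$ is the expected number of labels and $\nu$ is their limiting density. We work in the ill-posed regime.
\begin{enumerate}
\item[\bf(A4)] As $n\to\infty$ we have $\eps\to0$, $n\eps^d\gg\log n$ and $1\ll m\ll n\eps^2$.
\end{enumerate}
With probability tending to one, the graph is connected and \eqref{eq:bvp} has a unique solution. We abbreviate
\[
k=n\eps^d,\qquad N=n\eps^2,\qquad\kappa=m/N,\qquad\ell=\log(1/\eps),
\]
so that $\ell\ll k\leq N$ and $\kappa\to0$.

\subsection{Asymptotics of the solution}

Let $b=\int g\rho\nu\big/\int\rho\nu$, where integrals are taken with respect to Lebesgue measure unless stated otherwise. Let $w\in H^1(\Omega)\cap C(\overline\Omega)$ be the weak solution of
\begin{equation}\label{eq:poisson}
\left\{\begin{aligned}
-\Div(\rho^2\nabla w)&=\frac{2C_\eta}{\sigma_\eta}(g-b)\rho\nu&&\text{in }\Omega,\\
\nabla w\cdot\mathbf n&=0&&\text{on }\partial\Omega,
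\end{aligned}\right.
\qquad\text{with}\quad\int w\rho\nu=0.
\end{equation}
Testing with $w$ gives $\int gw\rho\nu>0$. Thus $w$ takes both signs and is positively correlated with the labels.

On the graph, let $\deg(x)=\sum_yW_{xy}$ (including $y=x$), $\vol=\sum_x\deg(x)$ and $\pi=\deg/\vol$. Consider the random walk with transition matrix $P(x,y)=W_{xy}/\deg(x)$, and let $H(x)$ be its expected time to hit $x$ when started from $\pi$. We compare two averages of the labels,
\[
c_n=\frac{\sum_{x\in\Gamma_n}g(x)/H(x)}{\sum_{x\in\Gamma_n}1/H(x)}\qquad\text{and}\qquad
\bar y_n=\frac{\sum_{x\in\Gamma_n}g(x)\deg(x)}{\sum_{x\in\Gamma_n}\deg(x)}.
\]

\begin{theorem}[{\bf Expansion}]\label{thm:exp}
Assume {\bf(A1-4)} and either model. Then, in probability, $c_n\to b$ and
\[
\frac1n\sum_{x\in\Omega_n}\left|\frac{u_n(x)-c_n}{\kappa}-w(x)\right|\to0.
\]
\end{theorem}

To center $c_n$ we need a refinement of $b$. Fix $r_0=\frac13\dist(\wO,\partial\Omega)$. For a finite set $X\subset\Omega$ and $x\in X\cap\wO$, define the local capacity
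\begin{equation}\label{eq:cap}
\capa(x;X)=\min\Big\{\frac12\sum_{y,z\in X}W_{yz}(h(y)-h(z))^2\;:\;h(x)=1,\ h=0\text{ on }X\setminus B(x,r_0)\Big\}.
\end{equation}
Its normalized mean $\gamma_n$ and the \emph{imbalance} $b_n$ are
\[
\gamma_n(x)=\frac1k\,\E\capa(x;\{x\}\cup\Omega_{n-1}),\qquad b_n=\frac{\int g\gamma_n\nu}{\int\gamma_n\nu}.
\]
The number $b_n$ is deterministic and does not depend on $m$.

\begin{theorem}[{\bf Fluctuations of the constant}]\label{thm:clt}
Assume {\bf(A1-4)}. In {\bf Model 1} let
\[
s_n^2=\frac{\sigma^2}{m},\qquad\sigma^2=\frac{\int(g-b)^2\rho^2\nu}{(\int\rho\nu)^2}.
\]
In {\bf Model S} assume that $\rho$ is constant, and let
\[
s_n^2=\frac{\int_{\R^d}\eta(|z|)^2\dd z}{\rho\,C_\eta^2}\,\frac1{mk}+\Big(\frac1{\mu_+}+\frac1{\mu_-}\Big)\frac1{4n}.
\]
Then $b_n=b+O(\eps^2+\ell/k)$, and $(c_n-b_n)/s_n$ converges in law to $\cN(0,1)$.
\end{theorem}

\begin{remark}\label{rem:bal}
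The imbalance vanishes exactly in two situations.
\begin{enumerate}
\item If an isometry preserves $\Omega$, $\wO$ and $\rho$ and exchanges the classes, then it preserves $\gamma_n$, so $b_n=0$.
\item The capacity \eqref{eq:cap} depends only on the points in $B(x,r_0+2\eps)$. If $\rho$ is constant, then $\gamma_n$ is constant for small $\eps$ by translation invariance, and $b_n=b=\int g\nu$. This is zero in {\bf Model 1} if the classes have equal volume. It is zero in {\bf Model S} whatever their shapes and sizes.
\end{enumerate}
\end{remark}

\subsection{Classification results}

Let $\theta_n$ be a random number. We say that the classifier $\sign(u_n-\theta_n)$ \emph{collapses} if it gives the same class to all but a fraction of $\Omega_n$ that tends to zero in probability. We say that it \emph{converges to} $\sign f$ if
\[
\mu_n\big(\{f\neq0,\ \sign(u_n-\theta_n)\neq\sign f\}\big)\to0\quad\text{in probability}.
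\]
Let $\Err_n=\mu_n(\{gu_n\leq0\})$ be the classification error, and let $\Phi$ be the standard normal distribution function. The next theorem is our main result.

\begin{theorem}[{\bf Classification threshold}]\label{thm:main}
Under the assumptions of Theorem \ref{thm:clt}, set
\[
m_*=\begin{cases}|b_n|\,n\eps^2+(n\eps^2)^{2/3}&\text{in {\bf Model 1}},\\[2pt]
(n\eps^{4-d})^{1/3}+n^{1/2}\eps^2&\text{in {\bf Model S}}.\end{cases}
\]
\begin{enumerate}[(i)]
\item If $m\ll m_*$, then $\sign u_n$ collapses.
\item If $m\gg m_*$, then $\sign u_n$ converges to $\sign w$.
\item If $b_n/\kappa\to\alpha\in\R$ and $s_n/\kappa\to s\in(0,\infty)$, then $\zeta_n=c_n/\kappa$ converges in law to $\cN(\alpha,s^2)$. Moreover $\mu_n(\{\sign u_n\neq\sign(w+\zeta_n)\})\to0$ in probability, and
\[
\E\Err_n\to\int_\Omega\Phi\Big(-\frac{g(w+\alpha)}{s}\Big)\rho\dd x.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
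If $b\neq0$, the classifier collapses throughout the ill-posed regime. If $b=0$, then $m_*\ll n\eps^2$, and the classifier is informative in part of that regime. In {\bf Model 1} the threshold is $(n\eps^2)^{2/3}$ whenever $b_n=O((n\eps^2)^{-1/3})$. Besides the cases in Remark \ref{rem:bal}, this covers every problem with $b=0$ if $d\leq5$ and $\eps=(\log n/n)^{1/(d+2)}$, the scale used in the synthetic experiments of \cite{CST}.
\end{remark}

In general $\sign w$ need not equal $g$. It does for mirror-image classes, and then $m_*$ is the threshold for vanishing error.

\begin{corollary}\label{cor:mirror}
In addition to the assumptions of Theorem \ref{thm:clt}, suppose that $\Omega$, $\wO$ and $\rho$ are symmetric about the hyperplane $\{x\cdot e_1=0\}$, and that $g(x)=\sign(x\cdot e_1)$ off this hyperplane. Then $\Err_n\to0$ in probability if and only if $m\gg m_*$. In {\bf Model 1}, if $m/(n\eps^2)^{2/3}\to\lambda\in[0,\infty]$, then
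\[
\E\Err_n\to\int_\Omega\Phi\big(-\lambda^{3/2}|w|/\sigma\big)\rho\dd x.
\]
\end{corollary}

Our last result compares two ways of removing the constant. Let $\bar\rho_\pm=\mu_\pm^{-1}\int_{\wO_\pm}\rho^2$ be the mean densities of the classes. For $d\geq3$, let $\bar\eta(z)=\eta(|z|)/C_\eta$ and
\[
a_\eta=\sum_{t\geq1}\bar\eta^{*t}(0)\in(0,\infty),\qquad\chi=a_\eta\,\frac{b-\int g\nu}{\int\rho\nu},
\]
where $\bar\eta^{*t}$ is the $t$-fold convolution. From the definition of $b$, we have $\chi\neq0$ exactly when $\bar\rho_+\neq\bar\rho_-$.

\begin{theorem}[{\bf Centered classifiers}]\label{thm:shift}
Assume {\bf(A1-4)} and either model.
\begin{enumerate}[(i)]
\item Let $d\geq3$ and $\bar\rho_+\neq\bar\rho_-$, and suppose $m\eps^{d-2}\to\lambda\in[0,\infty]$. If $\lambda=0$, then $\sign(u_n-\bar y_n)$ collapses. Otherwise it converges to $\sign(w+\chi/\lambda)$.
\item Let $\theta_n$ be the average of $u_n$ over $\Omega_n$, or over $\Omega_n\setminus\Gamma_n$. Then $\sign(u_n-\theta_n)$ converges to $\sign(w-\int w\rho)$.
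\end{enumerate}
\end{theorem}

\begin{remark}
The rule in (i) is the shift considered in \cite{CCTS}. The rules in (ii) are the centering of \cite{BdL} and the class mass normalization of \cite{ZGL} with equal priors. Since $w$ is not constant, they do not collapse, however slowly $m$ grows.
\end{remark}

\section{Estimates on Random Graphs}\label{sec:est}

From now on {\bf(A1-4)} hold and $n$ is large. The constants $C,c>0$ depend only on the objects in {\bf(A1-3)}, and not on $n$, $\eps$ or $m$.

\subsection{Degrees and labels}\label{sec:labels}

Call a finite set $X\subset\Omega$ \emph{regular} if
\[
ck\leq|X\cap B(z,\eps/8)|\leq|X\cap B(z,2\eps)|\leq Ck\qquad\text{for all }z\in\Omega.
\]
Since $k\gg\log n$, Chernoff's inequality and a union bound over an $\eps/16$-net show that $\Omega_n$, $\Omega_{n-1}$ and $\Omega_{n-2}$ are regular, for the same $\eps$, with probability at least $1-n^{-10}$. Adding one or two points preserves regularity if we enlarge $C$. On a regular set, $|X|\asymp n$, $\deg\asymp k$ and $\pi\asymp1/n$.

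If $\dist(x,\partial\Omega)\geq2\eps$, then $\int W_{xy}\rho(y)\dd y=\eps^d(C_\eta\rho(x)+O(\eps^2))$. By Bernstein's inequality and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:deg}
\frac{\deg}k-C_\eta\rho\to0,\qquad\frac{\vol}{nk}\to C_\eta\int\rho^2,\qquad n\pi-\frac{\rho}{\int\rho^2}\to0.
\end{equation}
The first and last limits are uniform over the vertices at distance at least $2\eps$ from $\partial\Omega$, so they also hold in $L^2(\mu_n)$.

Let $\P'$, $\E'$ and $\Var'$ refer to the law of $\Gamma_n$ given $\Omega_n$, and put $\beta_x=\P'(x\in\Gamma_n)$. In both models, almost surely, $n\beta_x/m-\nu(x)/\rho(x)\to0$ uniformly. For large $n$, all $x\neq y$ and all $f$, we have
\begin{equation}\label{eq:lab}
\beta_x\leq\frac{Cm}n,\qquad\P'(x,y\in\Gamma_n)\leq\frac{Cm^2}{n^2},\qquad\Var'\Big(\sum_{\Gamma_n}f\Big)\leq\frac{Cm}n\sum_{\Omega_n}f^2.
\end{equation}
In particular, for every bounded Borel function $\varphi$,
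\begin{equation}\label{eq:lln}
\frac1m\sum_{\Gamma_n}\varphi\to\int\varphi\nu\qquad\text{in probability}.
\end{equation}
Finally, the law of $\Gamma_n$ given $x\in\Gamma_n$ is obtained by changing at most two elements of $\Gamma_n$. If $x\notin\Gamma_n$ we add it, and in {\bf Model S} we first remove a uniformly chosen label of the same class.

\subsection{Heat kernel bounds}

In the rest of this section the vertex set is an arbitrary regular set $X$. Norms $\|\cdot\|_p$ and inner products are taken with respect to $\pi$. We denote the random walk by $Y_t$, and its symmetric heat kernel by $p_t(x,y)=P^t(x,y)/\pi(y)$. Let $\cQ(f)=\|f\|_2^2-\|Pf\|_2^2$.

\begin{lemma}\label{lem:nash}
There is $C_0\geq1$ such that for all $f:X\to\R$ and $\eps\leq r\leq1$,
\[
\Var_\pi f\leq C_0\eps^{-2}\cQ(f),\qquad\|f\|_2^2\leq C_0(r/\eps)^2\cQ(f)+C_0r^{-d}\|f\|_1^2.
\]
\end{lemma}

\begin{proof}
If $|x-y|\leq\eps/2$, then every point of $X\cap B(x,\eps/8)$ is within $\eps$ of both $x$ and $y$, so $P^2(x,y)\geq c/k$. Hence
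\[
\cQ(f)=\frac12\sum_{x,y}\pi(x)P^2(x,y)(f(x)-f(y))^2\geq\frac c{nk}\sum_{|x-y|\leq\eps/2}(f(x)-f(y))^2.
\]
We pass to the continuum by kernel interpolation, as in \cite{BIK}. For $z\in\Omega$, let $I(z)=X\cap B(z,\eps/4)$ and $\psi_y(z)=(1-4|z-y|/\eps)_+$, and set
\[
F(z)=\frac{\sum_y\psi_y(z)f(y)}{\sum_y\psi_y(z)},\qquad A(z)=\frac1{k^2}\sum_{x,y\in I(z)}(f(x)-f(y))^2.
\]
By regularity $\sum_y\psi_y\asymp k$. Since $\eps^d/k=1/n$, we have $\int_\Omega A\leq C\cQ(f)$ and $\|F\|_{L^1}\leq C\|f\|_1$. Jensen's inequality and the identity $\nabla F=\sum_y(f(y)-F)\nabla\psi_y/\sum_y\psi_y$ give, almost everywhere,
\[
\eps^2|\nabla F(z)|^2\leq\frac Ck\sum_{y\in I(z)}(f(y)-F(z))^2\leq CA(z).
\]
Each set $B(y,\eps/4)\cap\Omega$ has volume at least $c\eps^d$. So for any $s\in\R$,
\[
\|f-s\|_2^2\leq\frac Ck\int_\Omega\sum_{y\in I(z)}(f(y)-s)^2\dd z\leq C\cQ(f)+C\|F-s\|_{L^2}^2.
\]
Now apply \eqref{eq:contnash}, first with $s$ equal to the mean of $F$ and then with $s=0$.
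\end{proof}

\begin{lemma}\label{lem:heat}
For all $x,y\in X$ and $t\geq1$,
\begin{equation}\label{eq:heat}
|p_t(x,y)-1|\leq C(\eps^2t)^{-d/2}e^{-c\eps^2t}.
\end{equation}
If $|x-y|\geq r_0$, then also $p_t(x,y)\leq C$ for all $t\geq0$.
\end{lemma}

\begin{proof}
1. Let $a_t=\|p_t(x,\cdot)\|_2^2$. We have $\|p_t(x,\cdot)\|_1=1$ and $\cQ(p_t(x,\cdot))=a_t-a_{t+1}$. Also $p_1\leq C\eps^{-d}$, so $a_t\leq a_1\leq C\eps^{-d}$. Lemma \ref{lem:nash} gives
\[
a_{t+1}-C_0r^{-d}\leq\Big(1-\frac{\eps^2}{C_0r^2}\Big)(a_t-C_0r^{-d}).
\]
Let $M=\max_{1\leq t\leq\eps^{-2}}(\eps^2t)^{d/2}a_t$, and fix $\delta\in(0,\frac12)$ with $2^{d/2}e^{-1/(3C_0\delta^2)}\leq\frac12$. For $\delta^{-2}\leq t\leq\eps^{-2}$, iterate from time $\lceil t/2\rceil$ to time $t$ with $r=\delta\eps\sqrt t$. There are at least $t/3$ steps, so
\[
(\eps^2t)^{d/2}a_t\leq C_0\delta^{-d}+M/2.
\]
For $t<\delta^{-2}$ the left side is at most $C\delta^{-d}$. Hence $M\leq C$. The first inequality in Lemma \ref{lem:nash} gives $a_{t+1}-1\leq(1-c\eps^2)(a_t-1)$, and therefore $a_t-1\leq C(\eps^2t)^{-d/2}e^{-c\eps^2t}$ for all $t\geq1$. For $t\geq2$, \eqref{eq:heat} follows from Cauchy--Schwarz and the identity
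\[
p_{s+s'}(x,y)-1=\langle p_s(x,\cdot)-1,\,p_{s'}(y,\cdot)-1\rangle,
\]
with $s+s'=t$ and $s,s'\geq t/3$. For $t=1$ it follows from $p_1\leq C\eps^{-d}$.

2. We claim that
\begin{equation}\label{eq:tail}
\P_x(|Y_t-x|>r_0/3)\leq C(\eps^2t)^{d/2}\qquad\text{for }1\leq t\leq\eps^{-2}.
\end{equation}
Let $t_j=\lfloor8^{-j}t\rfloor$ and $R_j=2^{-j}r_0/3$, and let $J$ be the largest integer with $8^J\leq t$. Then $t_J<8$ and $R_J\geq r_0\eps^{2/3}/3$, so $|Y_{t_J}-x|\leq16\eps\leq R_J$. The event in \eqref{eq:tail} thus implies that for some $j<J$,
\[
|Y_{t_{j+1}}-x|\leq R_{j+1}\quad\text{and}\quad|Y_{t_j}-x|>R_j.
\]
Apply Carne's bound \eqref{eq:carne} to $p_{t_{j+1}}(x,\cdot)\one_{\{|\cdot-x|\leq R_{j+1}\}}$ and $\one_{\{|\cdot-x|>R_j\}}$. Together with Step 1, it bounds the probability of the $j$th event by
\[
C(8^{-j}\eps^2t)^{-d/4}\exp\Big(-\frac{c2^j}{\eps^2t}\Big)\leq C2^{-jd/4}(\eps^2t)^{3d/4},
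\]
where we used $e^{-s}\leq Cs^{-d}$. Summing over $j$ proves \eqref{eq:tail}.

3. Let $|x-y|\geq r_0$. Then $p_t(x,y)=0$ for $t\leq1$, and \eqref{eq:heat} covers $t\geq\eps^{-2}$. For other $t$, write $p_t(x,y)=\sum_z\pi(z)p_s(x,z)p_{s'}(y,z)$ with $s,s'\geq t/3$. Every $z$ is farther than $r_0/3$ from $x$ or from $y$. Bounding one factor by \eqref{eq:heat} and summing the other by \eqref{eq:tail} gives $p_t(x,y)\leq C$.
\end{proof}

\subsection{Hitting times and capacities}

Define the Green kernel $G=\sum_{t\geq0}(p_t-1)$. It is symmetric, has $\pi$-mean zero in each variable, and satisfies
\begin{equation}\label{eq:green}
(I-P)G(\cdot,x)=\one_{\{x\}}/\pi(x)-1.
\end{equation}
Hence $G(x,x)-G(y,x)$ is the expected time to hit $x$ from $y$, and averaging over $y$ gives the classical identity $H(x)=G(x,x)$.

Let $G'=G-p_0$, which equals $G$ off the diagonal. We have $\|G'(\cdot,y)\|_2^2=1+\sum_{t\geq2}(t-1)(p_t(y,y)-1)$. Summing the bounds in Lemma \ref{lem:heat} gives
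\begin{equation}\label{eq:G}
|G'|\leq C\ell\eps^{-d},\qquad\|G'(\cdot,y)\|_2^2\leq C(\eps^{-4}+\ell\eps^{-d}),\qquad|G(x,y)|\leq C\eps^{-2}\ \text{ if }|x-y|\geq r_0.
\end{equation}
In particular,
\begin{equation}\label{eq:H}
\pi(x)H(x)=1+\omega(x),\qquad\text{where }\omega(x)=\pi(x)G'(x,x)=O(\ell/k).
\end{equation}

\begin{lemma}\label{lem:cap}
For $x\in X\cap\wO$, let $h_x$ be the minimizer in \eqref{eq:cap}, and let $D(x)=\deg(x)-\capa(x)$. Then
\begin{equation}\label{eq:capH}
\capa(x)=\frac{\vol}{H(x)}\big(1+O(1/N)\big),\qquad0\leq D(x)\leq C\ell.
\end{equation}
Moreover, for every $y\in X$,
\begin{equation}\label{eq:h}
0\leq h_x(y)\leq\frac{C\ell}k\ \text{ if }x\neq y,\qquad\sum_{x\in X\cap\wO,\,x\neq y}h_x(y)^2\leq C\Big(\frac\ell k+\frac1{n\eps^4}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be the exit time of the walk from $B=B(x,r_0)$. By \eqref{eq:heat}, $p_t\geq\frac12$ for some $t\leq C\eps^{-2}$. Since $\pi(X\setminus B)\geq c$, the Markov property gives $\E_yT\leq C\eps^{-2}$ for all $y$.

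Let $\pi(x)G_B(y)$ be the expected number of visits to $x$ before time $T$, starting from $y$. Then $G_B(x)\geq1/\pi(x)$ and $h_x=G_B/G_B(x)$, and summation by parts gives
\[
\capa(x)=\deg(x)\,(I-P)h_x(x)=\vol/G_B(x).
\]
By \eqref{eq:green} and optional stopping, $G_B(y)=G(y,x)-\E_yG(Y_T,x)+\E_yT$. So the last bound in \eqref{eq:G} yields
\[
G_B(y)=G(y,x)+O(\eps^{-2})\qquad\text{for all }y\in X.
\]
Taking $y=x$ and using $H(x)\asymp n$ proves the first part of \eqref{eq:capH}. The upper bound on $D$ follows from \eqref{eq:H} and $k\leq N$, and the lower bound from testing \eqref{eq:cap} with $\one_{\{x\}}$. For $y\neq x$ we obtain $0\leq h_x(y)\leq\frac Cn(|G'(x,y)|+\eps^{-2})$, and \eqref{eq:h} follows from \eqref{eq:G}.
\end{proof}

\section{The Expansion}\label{sec:exp}

In this section $X=\Omega_n$, which is almost surely regular for large $n$. For $f:\Omega_n\to\R$ define
\[
|f|_\Gamma=\frac1m\sum_{\Gamma_n}|f|,\qquad\|f\|_*=\frac1n\sum_{\Omega_n}|f|+|f|_\Gamma,
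\]
and
\[
\cT f(x)=\frac{\eps^2}m\sum_{y\in\Gamma_n\setminus\{x\}}G(x,y)f(y),\qquad\overline\cT f(x)=\frac{\eps^2}m\sum_{y\in\Omega_n}\beta_yG(x,y)f(y).
\]
Thus $\cT f$ is the potential of charges $f$ on the labels, without self-interaction, and $\overline\cT f$ is its averaged version.

\begin{lemma}\label{lem:T}
Let $f_n:\Omega_n\to\R$ be random functions with $|f_n|\leq C$. Then $\|\cT f_n\|_*=O_\P(1)$ and $|\overline\cT f_n|\leq C$. Moreover:
\begin{enumerate}[(i)]
\item if $|f_n|_\Gamma\to0$ in probability, then $\|\cT f_n\|_*\to0$ in probability;
\item if $f_n$ is determined by $\Omega_n$, then $\|\cT f_n-\overline\cT f_n\|_*\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\tau\in(0,1]$ and write $\eps^2G=K+K'$, where $K'=\eps^2\sum_{0\leq t<\tau\eps^{-2}}(p_t-1)$. By \eqref{eq:heat}, $|K|\leq C_\tau$. Since $\|p_t(x,\cdot)-1\|_1\leq2$, we have $\frac1n\sum_y|K'(x,y)|\leq C\tau$ once $\eps^2\leq\tau$. Let
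\[
V(x)=\frac1m\sum_{y\in\Gamma_n\setminus\{x\}}|K'(x,y)|.
\]
The first two bounds in \eqref{eq:lab} give $\E'\|V\|_*\leq C\tau$. Also $|\cT f_n|\leq C_\tau|f_n|_\Gamma+CV$, and the contribution of $K'$ to $\overline\cT f_n$ is at most $C\tau$ everywhere. Taking $\tau=1$ proves the two bounds. Letting $n\to\infty$ and then $\tau\to0$ proves (i).

For (ii), it remains to treat the contribution of $K$ to $\cT f_n-\overline\cT f_n$. Up to an error $C_\tau/m$, this is
\[
\Xi(x)=\frac1m\sum_{y\in\Omega_n}(\one_{\Gamma_n}(y)-\beta_y)K(x,y)f_n(y).
\]
By \eqref{eq:lab}, $\E'|\Xi(x)|\leq C_\tau m^{-1/2}$. The same bound holds conditionally on $x\in\Gamma_n$, by the coupling at the end of Section \ref{sec:labels}. Hence $\E'\|\Xi\|_*\leq C_\tau m^{-1/2}$. Again let $n\to\infty$ and then $\tau\to0$.
\end{proof}

\begin{lemma}\label{lem:gamma}
Let $\hat b_n=\sum_y\beta_y\pi(y)g(y)/\sum_y\beta_y\pi(y)$ and $\bar v_n=\overline\cT(n\pi(g-\hat b_n))$. Let $w_0=w-\int w\rho^2/\int\rho^2$. Then, almost surely, $\hat b_n\to b$ and $\|\bar v_n-w_0\|_{L^2(\mu_n)}\to0$.
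\end{lemma}

\begin{proof}
The first limit follows from \eqref{eq:deg} and the law of large numbers. The function $\varphi_n(y)=\frac{n\beta_y}m(g(y)-\hat b_n)$ has $\pi$-mean zero, so \eqref{eq:green} gives $(I-P)\bar v_n=\eps^2\varphi_n$. Thus $\bar v_n$ minimizes
\[
J_n(f)=\frac1{2\eps^2}\langle f,(I-P)f\rangle-\langle\varphi_n,f\rangle=\frac{nk}{4\vol}\cE_n(f)-\int n\pi\varphi_nf\dd\mu_n,
\]
where $\cE_n$ is the energy in Proposition \ref{prop:TL}. Since $\bar v_n$ is bounded, testing its equation with $\bar v_n$ shows that $\cE_n(\bar v_n)$ is bounded. Hence $(\bar v_n)$ is precompact in $TL^2$.

The difference between $n\pi\varphi_n$ and the bounded Borel function $(g-b)\nu/\int\rho^2$ tends to zero in $L^2(\mu_n)$. The latter function can be approximated by Lipschitz functions in $L^2(\mu)$, and so, by the law of large numbers, in $L^2(\mu_n)$ for large $n$. It follows that the linear term of $J_n$ converges along every $TL^2$-convergent sequence. By Proposition \ref{prop:TL} and \eqref{eq:deg}, $J_n$ then $\Gamma$-converges to
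\[
J(f)=\frac1{\int\rho^2}\left(\frac{\sigma_\eta}{4C_\eta}\int|\nabla f|^2\rho^2-\int(g-b)f\rho\nu\right).
\]
The minimizers of $J$ are the functions $w+\text{const}$. Since $\bar v_n$ has $\pi$-mean zero, its only possible limit point is $w_0$. As $w_0$ is uniformly continuous, convergence in $TL^2$ implies convergence in $L^2(\mu_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
By \eqref{eq:deg} and \eqref{eq:H}, $n/H-\rho/\int\rho^2\to0$ uniformly on $\Gamma_n$. So \eqref{eq:lln} gives $c_n\to b$.

Let $q=(I-P)u_n$ and $\bar u=\sum_x\pi(x)u_n(x)$. The function $q$ vanishes off $\Gamma_n$ and has $\pi$-mean zero, and $|q|\leq2$ by the maximum principle. We have $u_n=\bar u+\sum_yG(\cdot,y)\pi(y)q(y)$. With $v=\cT(n\pi q)$, this reads
\begin{equation}\label{eq:rep}
u_n=\bar u+\kappa v\quad\text{on }\Omega_n\setminus\Gamma_n,\qquad g=\bar u+\kappa v+H\pi q\quad\text{on }\Gamma_n.
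\end{equation}
Divide the second identity by $H$ and sum over $\Gamma_n$. The last term drops out, which leaves the exact formula
\begin{equation}\label{eq:mean}
\bar u=c_n-\kappa[v],\qquad[v]:=\frac{\sum_{\Gamma_n}v/H}{\sum_{\Gamma_n}1/H}.
\end{equation}

By Lemma \ref{lem:T}, $\|v\|_*=O_\P(1)$. Since $\kappa\to0$, \eqref{eq:mean} shows that $\bar u\to b$ in probability. The second identity in \eqref{eq:rep} and \eqref{eq:H} then give $|q-(g-\hat b_n)|_\Gamma\to0$. Parts (i) and (ii) of Lemma \ref{lem:T} now yield $\|v-\bar v_n\|_*\to0$. By \eqref{eq:lab} and Lemma \ref{lem:gamma},
\[
\E'\|\bar v_n-w_0\|_*\leq C\|\bar v_n-w_0\|_{L^1(\mu_n)}\to0.
\]
Therefore $\|v-w_0\|_*\to0$ and, by \eqref{eq:lln}, $[v]\to\int w_0\rho\nu/\int\rho\nu$, both in probability. The last constant equals $w_0-w$.

Off $\Gamma_n$ we have $(u_n-c_n)/\kappa=v-[v]$, so the unlabeled points contribute $o_\P(1)$ to the sum in the theorem. The labeled points contribute at most $C|\Gamma_n|/(n\kappa)=O_\P(\eps^2)$.
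\end{proof}

\section{The Constant Term}\label{sec:const}

By \eqref{eq:capH}, $c_n$ is the capacity-weighted average of the labels up to an error $O(1/N)$. The bound $D\leq C\ell$ is too weak to replace capacities by degrees. We show instead that $D$ hardly fluctuates, so that it affects only the centering $b_n$.

\subsection{Concentration of capacities}

We first estimate the effect of inserting one vertex.

\begin{lemma}\label{lem:insert}
Let $X$ be regular. For $z\in\Omega\setminus X$ and $x\in X\cap\wO$, let
\[
\Delta_z(x)=D(x;X)-D(x;X\cup\{z\})=\capa(x;X\cup\{z\})-\capa(x;X)-W_{xz}.
\]
Then
\[
|\Delta_z(x)|\leq\frac{C\ell}k,\qquad\int_\Omega|\Delta_z(x)|\dd z\leq\frac{C\ell}n,\qquad\sum_{x\in X\cap\wO}|\Delta_z(x)|\leq C\Big(\ell+\frac k{n\eps^4}\Big).
\]
\end{lemma}

\begin{proof}
1. Let $h'$ be the minimizer for $\capa(x;X\cup\{z\})$. Its restriction to $X$ is admissible for $\capa(x;X)$, so the capacity increases by at least $W_{xz}(1-h'(z))^2$. Applying \eqref{eq:h} to $X\cup\{z\}$ gives $\Delta_z(x)\geq-CW_{xz}\ell/k$. This proves all three bounds for the negative part of $\Delta_z(x)$.

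2. For the positive part, extend $h_x$ by a value $s\in[0,1]$ at $z$. This is admissible provided $s=0$ when $z\notin B:=B(x,r_0)$. It gives
\begin{equation}\label{eq:ext}
\Delta_z(x)\leq\sum_{y\in X\setminus\{x\}}W_{yz}(h_x(y)-s)^2.
\end{equation}
The third bound follows by taking $s=0$, summing over $x$ and using \eqref{eq:h}.

3. For the first two bounds we may assume $\dist(z,B)<2\eps$, since otherwise the right side of \eqref{eq:ext} vanishes for $s=0$. Then $B(z,3\eps)\subset\Omega$. Let $M=\max_{y\neq x}h_x(y)\leq C\ell/k$ and $f=\min(h_x,M)$, so that $f=h_x$ off $x$. Summation by parts gives
\begin{align*}
\frac12\sum_{y,y'}W_{yy'}(f(y)-f(y'))^2&\leq\frac12\sum_{y,y'}W_{yy'}(f(y)-f(y'))(h_x(y)-h_x(y'))\\
&=M\capa(x)\leq C\ell.
\end{align*}
Let $E_z$ be the sum of $(f(y)-f(y'))^2$ over $y,y'\in X\cap B(z,3\eps)$ with $|y-y'|\leq\eps$. Then $E_z\leq C\ell$ and $\int E_z\dd z\leq C\ell\eps^d$. We claim that, with $I=X\cap B(z,2\eps)$,
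\begin{equation}\label{eq:chain}
\sum_{y,y'\in I}(f(y)-f(y'))^2\leq CE_z.
\end{equation}
Given $y_0=y$ and $y_8=y'$, divide the segment between them into eight equal parts. Choose $y_1,\dots,y_7$ independently and uniformly among the vertices within $\eps/8$ of the respective division points. Consecutive points are within $\eps$ of each other, and
\[
(f(y)-f(y'))^2\leq8\sum_{j=0}^7\E(f(y_j)-f(y_{j+1}))^2.
\]
Each of the six middle terms is at most $CE_z/k^2$, and there are at most $Ck^2$ pairs $(y,y')$. For fixed $y'$, the first term summed over $y$ is at most $CE_z/k$, and there are at most $Ck$ choices of $y'$. The last term is symmetric. This proves \eqref{eq:chain}.

Now let $s$ be the average of $f$ over $I'$, where $I'=I$ if $z\in B$, and $I'=I\setminus B$ otherwise. In the second case $s=0$, and $B(z,2\eps)\setminus B$ contains a ball of radius $\eps/8$. So $|I'|\geq ck$ in both cases. Jensen's inequality, \eqref{eq:ext} and \eqref{eq:chain} give $\Delta_z(x)\leq CE_z/k$, and the first two bounds follow.
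\end{proof}

\begin{proposition}\label{prop:conc}
Uniformly in $x\in\wO$, $\Var D(x;\{x\}\cup\Omega_{n-1})=o(k)$. Moreover, let $\varphi$ be a bounded Borel function that vanishes off $\wO$, and set $S(\varphi)=\frac1{nk}\sum_{x\in\Omega_n\cap\wO}\varphi(x)\capa(x)$. Then
\begin{equation}\label{eq:S}
S(\varphi)=\int\varphi\gamma_n\dd\mu+2C_\eta\int\varphi\rho\dd(\mu_n-\mu)+o_\P\big(n^{-1/2}+N^{-1}\big).
\end{equation}
\end{proposition}

\begin{proof}
We use the Efron--Stein inequality \eqref{eq:ES}. Irregular configurations contribute $O(n^{-5})$ to the variances below, since they have probability at most $n^{-10}$ and $0\leq D\leq Cn$ always. On regular configurations, we bound the mean square of an increment by its supremum times its mean absolute value. The first two bounds of Lemma \ref{lem:insert} give
\[
\Var D(x;\{x\}\cup\Omega_{n-1})\leq Cn\cdot\frac\ell k\cdot\frac\ell n=o(k).
\]
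Next let $F=\sum\varphi(x)D(x)$. Inserting $z$ changes $F$ by $\varphi(z)D(z)-\sum_x\varphi(x)\Delta_z(x)$. By Lemma \ref{lem:insert}, the mean over $z$ of $\sum_x|\Delta_z(x)|$ is at most $C\ell$. Using also \eqref{eq:capH} and the third bound of that lemma,
\[
\Var\frac F{nk}\leq\frac C{nk^2}\Big(\ell^2+\ell\Big(\ell+\frac k{n\eps^4}\Big)\Big)\leq C\Big(\frac{\ell^2}{k^2}\,\frac1n+\frac\ell k\,\frac1{N^2}\Big)=o\big(n^{-1}+N^{-2}\big).
\]

It remains to treat $U=\frac1{nk}\sum\varphi(x)\deg(x)$, since $S(\varphi)=U-F/(nk)$ and $\E S(\varphi)=\int\varphi\gamma_n\dd\mu$. Let $\eta_\eps(z)=\eps^{-d}\eta(|z|/\eps)$. Apart from a diagonal term with variance $O(1/(nk^2))$, $U$ equals $n^{-2}\sum_{i\neq j}\varphi(x_i)\eta_\eps(x_i-x_j)$. In the Hoeffding decomposition of this sum, the degenerate part has variance $O(n^{-2}\eps^{-d})=o(1/n)$. The linear part is $\frac{n-1}n\int\psi_\eps\dd(\mu_n-\mu)$, where
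\[
\psi_\eps=\varphi\,(\eta_\eps*\rho)+\eta_\eps*(\varphi\rho)\to2C_\eta\varphi\rho\qquad\text{in }L^2(\mu).
\]
This proves \eqref{eq:S}.
\end{proof}

\subsection{Proofs of the central limit theorems}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The formula for the mean degree and $0\leq D\leq C\ell$ give $\gamma_n=C_\eta\rho+O(\eps^2+\ell/k)$ on $\wO$. Hence $b_n=b+O(\eps^2+\ell/k)$. By \eqref{eq:capH},
\[
c_n-b_n=\frac{A_n}{B_n}+O(1/N),\qquad A_n=\frac1{mk}\sum_{\Gamma_n}(g-b_n)\capa,\qquad B_n=\frac1{mk}\sum_{\Gamma_n}\capa.
\]
Since $m\ll N$ and $k\leq N$, we have $1/N\ll(mk)^{-1/2}\leq Cs_n$ in both models. Almost surely $\capa/k-C_\eta\rho\to0$ uniformly on $\Omega_n\cap\wO$, so $B_n\to C_\eta\int\rho\nu$ in probability. It remains to find the law of $A_n$.

\emph{Model 1.} We have $\E'A_n=(S(g\one_{\wO})-b_nS(\one_{\wO}))/\mu(\wO)$. The leading terms in \eqref{eq:S} cancel by the definition of $b_n$, so
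\[
\E'A_n=O_\P(n^{-1/2}+N^{-1})=o_\P(m^{-1/2}).
\]
Given $\Omega_n$, the variable $\sqrt m(A_n-\E'A_n)$ is a sum of independent centered terms of size $O(m^{-1/2})$. Its variance is
\[
\frac{\beta(1-\beta)}m\sum_{\Omega_n\cap\wO}(g-b_n)^2\Big(\frac{\capa}k\Big)^2\to C_\eta^2\int(g-b)^2\rho^2\nu
\]
almost surely. The claim follows from the Lindeberg theorem.

\emph{Model S.} Here $b_n=0$, $\gamma_n$ is constant, and $\gamma_n$ and $B_n$ both tend to $C_\eta\rho$. Let $\xi=(\capa-k\gamma_n)/\sqrt k$, and let $\bar\xi_\pm$ be its averages over $\Omega_n\cap\wO_\pm$. Since each class has $m/2$ labels,
\begin{equation}\label{eq:split}
A_n=\frac{A_n'}{\sqrt{mk}}+\frac{\bar\xi_+-\bar\xi_-}{2\sqrt k},\qquad A_n'=\frac1{\sqrt m}\sum_\pm\pm\sum_{\Gamma_n\cap\wO_\pm}(\xi-\bar\xi_\pm).
\end{equation}

Put $e_\pm=\mu_n(\wO_\pm)-\mu_\pm$. By \eqref{eq:S},
\[
\frac{\bar\xi_\pm}{\sqrt k}=\frac{S(\one_{\wO_\pm})}{\mu_\pm+e_\pm}-\gamma_n=C_\eta\rho\,\frac{e_\pm}{\mu_\pm}+o_\P(s_n).
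\]
Thus the second term of $A_n$ in \eqref{eq:split} is $C_\eta\rho\,n^{-1/2}A_n''+o_\P(s_n)$, where $A_n''=\frac{\sqrt n}2(e_+/\mu_+-e_-/\mu_-)$. The variable $A_n''$ is determined by $\Omega_n$, and it converges in law to $\cN\big(0,\frac14(\mu_+^{-1}+\mu_-^{-1})\big)$.

To treat $A_n'$, let $\xi'=(\deg-\bar d)/\sqrt k$, where $\bar d$ is the expected degree of a vertex in $\wO$. By Proposition \ref{prop:conc}, $\frac1n\sum_{\Omega_n\cap\wO}(\xi-\xi')^2\to0$ in probability. So by \eqref{eq:lab}, replacing $\xi$ by $\xi'$ changes $A_n'$ by $o_\P(1)$.

Set $v_\eta=\rho\int\eta(|z|)^2\dd z$, and condition on $x_1$ and $x_2$ being two distinct points of $\wO$. Up to $O(k^{-1/2})$, the pair $(\xi'(x_1),\xi'(x_2))$ is then a sum of $n-2$ independent centered vectors of size $O(k^{-1/2})$. Its covariance matrix tends to $v_\eta I$, because the balls $B(x_i,2\eps)$ are eventually disjoint. The pair therefore converges to two independent $\cN(0,v_\eta)$ variables, and its moments are uniformly bounded by Bernstein's inequality. By Chebyshev's inequality, the first four empirical moments of $\xi'$ in each class converge in probability to those of $\cN(0,v_\eta)$.

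Apply Theorem \ref{thm:hajek} in each class, along subsequences on which these moments converge almost surely. It follows that the conditional law of $A_n'$ given $\Omega_n$ converges in probability to $\cN(0,v_\eta)$. Hence $(A_n',A_n'')$ converges to a pair of independent Gaussians. Since
\[
c_n=\frac{A_n'}{C_\eta\rho\sqrt{mk}}+\frac{A_n''}{\sqrt n}+o_\P(s_n),
\]
the proof is complete.
\end{proof}

\subsection{Comparison with the degree-weighted average}

\begin{proposition}\label{prop:degree}
If $d\geq3$, then in either model $k(c_n-\bar y_n)\to\chi$ in probability.
\end{proposition}

\begin{proof}
By \eqref{eq:H}, $\omega(x)=-\pi(x)+\sum_{t\geq1}(P^t(x,x)-\pi(x))$. On regular configurations $k\pi(x)=O(\eps^d)$, and \eqref{eq:heat} gives $k|P^t(x,x)-\pi(x)|\leq Ct^{-d/2}$, which is summable.

Fix $t$ and let $x=x_1\in\wO$. By \eqref{eq:deg}, all degrees within distance $2t\eps$ of $x$ equal $(1+o(1))kC_\eta\rho(x)$. Hence
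\[
P^t(x,x)=\frac{1+o(1)}{(kC_\eta\rho(x))^t}\sum_{y_1,\dots,y_{t-1}\in\Omega_n}W_{xy_1}W_{y_1y_2}\cdots W_{y_{t-1}x}.
\]
Given $x$, the measure $k^{-1}\sum_{y\in\Omega_n}\delta_{(y-x)/\eps}$ converges vaguely, in probability, to $\rho(x)\dd z$. The same is true of the $(t-1)$-fold products of these measures. The function $\eta(|z_1|)\eta(|z_1-z_2|)\cdots\eta(|z_{t-1}|)$ is bounded, compactly supported and continuous almost everywhere. Therefore $kP^t(x,x)\to\bar\eta^{*t}(0)/\rho(x)$, and summing over $t$ gives $k\omega(x)\to a_\eta/\rho(x)$, both in probability.

Since $k\omega$ is bounded on regular configurations, exchangeability and \eqref{eq:lab} give $|k\omega-a_\eta/\rho|_\Gamma\to0$ in probability. Also $\bar y_n\to b$ and $\sum_{\Gamma_n}\pi(g-\bar y_n)=0$. Using $1/H=\pi/(1+\omega)$, \eqref{eq:deg} and \eqref{eq:lln}, we conclude that
\[
k(c_n-\bar y_n)=-\frac{\sum_{\Gamma_n}\pi(g-\bar y_n)\,k\omega/(1+\omega)}{\sum_{\Gamma_n}\pi/(1+\omega)}\to-a_\eta\frac{\int(g-b)\nu}{\int\rho\nu}=\chi.\qedhere
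\]
\end{proof}

\section{Proofs of the Classification Results}\label{sec:class}

Given $\theta_n$, let $\zeta_n=(c_n-\theta_n)/\kappa$. By Theorem \ref{thm:exp} and Markov's inequality, for every $\delta>0$,
\begin{equation}\label{eq:sign}
\mu_n\big(\{|w+\zeta_n|>\delta,\ \sign(u_n-\theta_n)\neq\sign(w+\zeta_n)\}\big)\to0\quad\text{in probability}.
\end{equation}
Since $w$ is bounded, the classifier collapses if $|\zeta_n|\to\infty$ in probability. If instead $\zeta_n\to\zeta\in\R$ in probability, then it converges to $\sign(w+\zeta)$, because $\mu(\{0<|w+\zeta|\leq2\delta\})\to0$ as $\delta\to0$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\theta_n=0$. By Theorem \ref{thm:clt}, $\zeta_n=(b_n+s_nZ_n)/\kappa$, where the distribution function of $Z_n$ converges uniformly to $\Phi$. We have
\[
\frac{|b_n|+s_n}\kappa\asymp\begin{cases}\dfrac{|b_n|N}m+\Big(\dfrac{N^{2/3}}m\Big)^{3/2}&\text{in {\bf Model 1}},\\[10pt]
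\Big(\dfrac{(N^2/k)^{1/3}}m\Big)^{3/2}+\dfrac{Nn^{-1/2}}m&\text{in {\bf Model S}}.\end{cases}
\]
Since $N^2/k=n\eps^{4-d}$, this ratio tends to $0$ if $m\gg m_*$ and to $\infty$ if $m\ll m_*$. In the first case $\zeta_n\to0$ in probability, which proves (ii). In the second case, for fixed $L$ and $Z\sim\cN(0,1)$,
\[
\P(|\zeta_n|\leq L)=\P(|b_n+s_nZ|\leq L\kappa)+o(1)\to0.
\]
Indeed, every subsequence has a further subsequence along which either $s_n/\kappa\to\infty$, or $s_n/\kappa$ is bounded and $|b_n|/\kappa\to\infty$. This proves (i).

In (iii), the limit law of $\zeta_n$ follows from Theorem \ref{thm:clt}. By the Glivenko--Cantelli theorem, $\mu_n-\mu\to0$ uniformly on the sets $\{|w+\zeta|\leq\delta\}$ and $\{g(w+\zeta)\leq0\}$, $\zeta\in\R$. So Fubini's theorem gives
\[
\limsup_{n\to\infty}\E\mu_n(\{|w+\zeta_n|\leq\delta\})\leq\delta/s.
\]
Together with \eqref{eq:sign}, this proves the second assertion. Finally,
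\[
\E\Err_n=\int_\Omega\P\big(g(x)(w(x)+\zeta_n)\leq0\big)\rho(x)\dd x+o(1),
\]
and the last assertion follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mirror}]
By symmetry $b=b_n=0$, and by uniqueness $w$ is odd under the reflection. The set $\Omega^+=\Omega\cap\{x\cdot e_1>0\}$ is connected, since a path in $\Omega$ can be folded across the hyperplane and then shifted slightly. On $\Omega^+$ the right side of \eqref{eq:poisson} is nonnegative and not identically zero. Testing with $\min(w,0)\one_{\Omega^+}\in H^1(\Omega)$ shows that $w\geq0$ there, and the strong maximum principle gives $w>0$. Hence $gw=|w|>0$ almost everywhere.

By Theorem \ref{thm:main}, $\Err_n\to0$ if $m\gg m_*$, and $\Err_n\to\frac12$ if $m\ll m_*$. Along any subsequence with $m\asymp m_*$ and $s_n/\kappa\to s$, we have $\E\Err_n\to\int\Phi(-|w|/s)\rho>0$. This proves the equivalence. In {\bf Model 1}, $s_n/\kappa=\sigma N/m^{3/2}$, which gives the formula.
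\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shift}]
In (i) we have $1/(k\kappa)=\eps^{2-d}/m$. So Proposition \ref{prop:degree} gives $\zeta_n=(\chi+o_\P(1))\eps^{2-d}/m$, with $\chi\neq0$. In (ii), averaging the expansion in Theorem \ref{thm:exp} gives $\zeta_n\to-\int w\rho$ in probability. This holds for either average, because $|\Gamma_n|/n\to0$. Both claims now follow from the discussion after \eqref{eq:sign}.
\end{proof}

\section{Conclusions}\label{sec:conc}

The threshold $m\asymp n\eps^2$ governs the values of the Laplacian learning solution. For balanced classes its sign becomes informative much earlier, at a threshold set by the fluctuations of the constant term. With independent labels these fluctuations have size $m^{-1/2}$. Stratified sampling on uniform data removes their main source, and leaves only the fluctuations of the degrees and of the class sizes.

We have not treated the boundary labels of Model 2 in \cite{CST}, or nearest-neighbor graphs. In particular, our theorems do not apply directly to the MNIST experiment that motivated the question. For the variational $p$-Laplacian with $2<p<d$, formal scaling suggests that the last term in \eqref{eq:informal} has size $(m/(n\eps^p))^{1/(p-1)}$. We therefore conjecture that the threshold for symmetric classes in {\bf Model 1} is $(n\eps^p)^{2/(p+1)}$. Our proofs use linearity and do not cover this case.

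\appendix
\section{Background Results}\label{sec:app}

\paragraph{Poincar\'e and Nash inequalities.} Let $\Omega$ be a bounded connected Lipschitz domain. For $F\in H^1(\Omega)$ with mean $F_\Omega$, and $0<r\leq1$,
\begin{equation}\label{eq:contnash}
\|F-F_\Omega\|_{L^2}^2\leq C\|\nabla F\|_{L^2}^2,\qquad\|F\|_{L^2}^2\leq Cr^2\|\nabla F\|_{L^2}^2+Cr^{-d}\|F\|_{L^1}^2.
\end{equation}
The second bound is Nash's inequality \cite{Nash}, applied to a Sobolev extension of $F-F_\Omega$ and combined with Young's inequality.

\paragraph{Carne's bound.} If the supports of $f$ and $f'$ are at Euclidean distance at least $R$, then for $t\geq1$,
\begin{equation}\label{eq:carne}
|\langle f,P^tf'\rangle|\leq2\exp\Big(-\frac{R^2}{8\eps^2t}\Big)\|f\|_2\|f'\|_2.
\end{equation}
This follows from the formula $P^t=\E[T_{|S_t|}(P)]$ of \cite{Carne}, where $T_j$ are the Chebyshev polynomials and $S_t$ is the simple random walk on $\mathbb Z$. Each $T_j(P)$ is a contraction of $L^2(\pi)$, the terms with $j<R/(2\eps)$ do not contribute, and $\P(|S_t|\geq j)\leq2e^{-j^2/(2t)}$.

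\paragraph{The Efron--Stein inequality} \cite[Theorem 3.1]{BLM}. If $F$ is a function of finite point sets and the points are i.i.d., then
\begin{equation}\label{eq:ES}
\Var F(\Omega_n)\leq n\,\E\big(F(\Omega_n)-F(\Omega_{n-1})\big)^2.
\end{equation}

\paragraph{Sampling without replacement.} The following is a special case of the main theorem of \cite{Hajek}.

\begin{theorem}\label{thm:hajek}
Consider a sequence of finite populations of real numbers with mean zero, variance tending to $v>0$, and bounded fourth moments. Draw from each a uniform sample of size $m'$ without replacement, where $m'\to\infty$ and the sampled fraction tends to zero. Then the sample sum divided by $\sqrt{m'}$ converges in law to $\cN(0,v)$.
\end{theorem}

\paragraph{Convergence in $TL^2$.} Following \cite{GTS}, functions $f_n:\Omega_n\to\R$ converge to $f\in L^2(\mu)$ in $TL^2$ if there are couplings of $\mu_n$ and $\mu$ under which the mean of $|x-y|^2+|f_n(x)-f(y)|^2$ tends to zero. The next result is the case $p=2$ of \cite[Proposition B.4]{CST}, which builds on \cite{GTS}.

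\begin{proposition}\label{prop:TL}
Assume {\bf(A1)}, {\bf(A3)}, $\eps\to0$ and $n\eps^d\gg\log n$. Almost surely, the energies
\[
\cE_n(f)=\frac1{n^2\eps^{d+2}}\sum_{x,y\in\Omega_n}W_{xy}(f(x)-f(y))^2
\]
$\Gamma$-converge in $TL^2$ to $\sigma_\eta\int_\Omega|\nabla f|^2\rho^2$, which is taken to be $+\infty$ off $H^1(\Omega)$. Moreover, every sequence for which $\cE_n(f_n)$ and $\|f_n\|_{L^2(\mu_n)}$ are bounded is precompact in $TL^2$.
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem{BdL} T.~Bonald and N.~De~Lara. A consistent diffusion-based algorithm for semi-supervised graph learning. arXiv:2311.07627, 2023.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BCMHY} L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou, and A.~Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.
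\bibitem{BIK} D.~Burago, S.~Ivanov, and Y.~Kurylev. A graph discretization of the Laplace--Beltrami operator. \emph{J. Spectr. Theory}, 4, 2014.
\bibitem{CCTS} J.~Calder, B.~Cook, M.~Thorpe, and D.~Slep\v{c}ev. Poisson learning: graph based semi-supervised learning at very low label rates. In \emph{ICML}, 2020.
\bibitem{CST} J.~Calder, D.~Slep\v{c}ev, and M.~Thorpe. Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765, June 2020.
\bibitem{Carne} T.~K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
\bibitem{ElA} A.~El~Alaoui, X.~Cheng, A.~Ramdas, M.~J. Wainwright, and M.~I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. In \emph{COLT}, 2016.
\bibitem{FOT} R.~Figari, E.~Orlandi, and S.~Teta. The Laplacian in regions with many small obstacles: fluctuations around the limit operator. \emph{J. Stat. Phys.}, 41, 1985.
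\bibitem{GTS} N.~Garc\'ia~Trillos and D.~Slep\v{c}ev. Continuum limit of total variation on point clouds. \emph{Arch. Ration. Mech. Anal.}, 220, 2016.
\bibitem{Hajek} J.~H\'ajek. Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, 5, 1960.
\bibitem{MC} X.~Mai and R.~Couillet. A random matrix analysis and improvement of semi-supervised learning for large dimensional data. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{NSZ} B.~Nadler, N.~Srebro, and X.~Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. In \emph{NIPS}, 2009.
\bibitem{Nash} J.~Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.}, 80, 1958.
\bibitem{Ng} C.~H. Nguyen. Semi-supervised learning on large graphs: is Poisson learning a game-changer? arXiv:2202.13608, 2022.
\bibitem{ST} D.~Slep\v{c}ev and M.~Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.}, 51, 2019.
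\bibitem{vLRH} U.~von Luxburg, A.~Radl, and M.~Hein. Hitting and commute times in large random neighborhood graphs. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem{ZGL} X.~Zhu, Z.~Ghahramani, and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
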